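# Adaptive Mean Estimation Beyond the Mean and the Mid-Range: A Barrier for Attention Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained attention networks can be statistically adaptive. For scalar observations, Eppert et al. (2026) showed that gradient flow trains a few softmax heads to use the sample mean on Gaussian contexts and an approximate mid-range on uniform ones. We determine how far this mechanism extends when the observations lie in $\mathbb R^d$ and the uniform law is supported on a smooth symmetric convex body of unknown shape. We consider all networks whose tokens interact through $n^{o(1)}$ global softmax averages, arranged in any number of layers. This class includes Deep Sets, inducing-point Set Transformers, Perceivers and non-causal linear attention. For every $d\ge2$, its optimal mean-squared error is $\min\{n^{-1},n^{-4/(d+1)}\}$ up to a factor $n^{o(1)}$. This is the better of the rates of the sample mean and the mid-range. In dimension three and higher, no such network improves polynomially on the sample mean, however it is pretrained. The obstacle is adaptation: when the shape is known, a small network of the same kind attains $\widetilde{\mathcal O}(n^{-2})$. One self-attention layer breaks the barrier. With a gate trained by gradient flow, it attains $\widetilde{\mathcal O}(n^{-(d+3)/(d+1)})$ on every body and remains efficient on Gaussian contexts. The lower bound rests on a distribution-free theorem: the observations that can influence a pooling network lie in sets drawn from a short list, fixed before the distribution is chosen.

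## 1 Introduction

In-context learning (ICL) replaces the fitting of a model by a forward pass through a pretrained network (Brown et al., 2020; Garg et al., 2022). Tabular foundation models built in this way compete with established statistical methods (Hollmann et al., 2025). One proposed explanation is *statistical adaptivity*: the network recognizes structure in its context and applies a procedure suited to it (Bai et al., 2023; Ma et al., 2025).

Eppert et al. (2026) exhibited such a mechanism and proved that gradient flow learns it. On scalar data, an attention head computes an exponentially tilted average. Zero tilt gives the sample mean, which is optimal for Gaussian noise. Two large opposite tilts give the mid-range, whose risk is of order $n^{-2}$ for uniform noise. A learned gate chooses between these experts. The authors propose extending the analysis to much larger families of distributions.

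In their architecture, observations interact only through a few global averages. We call this *attention pooling*. It is shared by Deep Sets (Zaheer et al., 2017), Set Transformers with inducing points (Lee et al., 2019), Perceivers (Jaegle et al., 2021) and non-causal linear attention (Katharopoulos et al., 2020). Such models run in time linear in the context length, a property sought for large tables (Schnurr et al., 2026). With depth and nonlinear embeddings, they can compute quantiles, retrieve extreme points and zoom in on any region of the sample space. It is therefore plausible that they lose little statistically.

In this paper, *we show that attention pooling has a polynomial cost of adaptation, already for the multivariate version of the Gaussian-versus-uniform problem*. We replace the interval by a symmetric convex body whose shape changes from task to task. The information about the center is then spread over the whole boundary. Using it requires knowing where the boundary is, and a pooling network can learn this only for a few small patches.

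Our contributions are fourfold:

- **The optimal rate of attention pooling.** Up to a polynomial in its number of heads and logarithmic factors, no pooling network beats the better of the sample mean and the mid-range (Theorem 3.1). The bound holds under one fixed task prior, at any depth, and for any pretraining procedure.
- **Adaptation as the source of the gap.** For each known body, a pooling network with $\mathcal O(\log n)$ heads has risk $\widetilde{\mathcal O}(n^{-2})$ (Proposition 3.2).
- **Separation from self-attention.** If every observation supplies its own tilt, one self-attention layer attains a polynomially faster rate on all bodies. Gradient flow learns when to use it (Theorem 3.3).
- **A structure theorem for influence.** For every distribution, the influence of an observation on a pooling computation is bounded by a weighted sum of indicators of small sets. These sets come from a short list that does not depend on the distribution (Theorem 3.5).

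**Notation.** We write $|\cdot|$ for the Euclidean norm, and also for cardinality or volume. Total variation distance is $\mathrm{TV}\in[0,1]$, and $\mathbb S$ is the unit sphere. Constants $c,C$, and those hidden by $\lesssim$ and $\mathcal O$, depend only on $d$. The notation $\widetilde{\mathcal O}$ also hides powers of $\log n$. Throughout,
$$\varrho_n=\min\{n^{-1},\,n^{-4/(d+1)}\}.$$

## 2 Problem and architectures

Fix $d\ge2$. Let $\mathcal K$ be the class of origin-symmetric convex bodies in $\mathbb R^d$ with $C^2$ boundary and all principal curvatures in $[1/2,2]$. We use Blaschke's rolling theorem (Schneider, 2014): at each boundary point of $K\in\mathcal K$, a tangent ball of radius $1/2$ lies in $K$, and a tangent ball of radius $2$ contains $K$. By symmetry, $K$ lies between the centered balls of these radii.

**Definition 2.1 (Multivariate mean-estimation tasks).** Let $\pi$ be a prior on $\mathcal K$. Draw independently a location $\mu\sim\mathcal N(0,\sigma_\mu^2I_d)$, a body $K\sim\pi$, and a uniformly random label in $\{\mathrm G,\mathrm U\}$. The context is $X_i=\mu+\xi_i$ for $i\le n$. The $\xi_i$ are i.i.d. $\mathcal N(0,I_d)$ under $\mathrm G$ and i.i.d. uniform on $K$ under $\mathrm U$. Neither the label nor $K$ is observed.

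**Risk.** Let $R_n(\widehat\mu;K,\mu)=\mathbb E|\widehat\mu(\mathbf X)-\mu|^2$ for uniform contexts on $K+\mu$. Let $R_n^\pi(\widehat\mu)$ be its average over $K$ and $\mu$. The Gaussian risk at $\mu$ is $R_n(\widehat\mu;\mathrm G,\mu)$.

### 2.1 Architecture

**Definition 2.2 (Pooling network).** A pooling network with depth $L$, width $W$ and scale $\Lambda\ge2$ computes, for $\ell\le L$ and $a\le W$,
$$
y_{\ell a}=\frac{\sum_i e^{k_{\ell a}(x_i,\,y_{<\ell})}\,v_{\ell a}(x_i,y_{<\ell})}{\sum_i e^{k_{\ell a}(x_i,\,y_{<\ell})}},
$$
and outputs $F(y_1,\dots,y_L)\in\mathbb R^d$. The keys $k_{\ell a}$ and values $v_{\ell a}$ are measurable and bounded in absolute value by $\Lambda$. They and $F$ are $\Lambda$-Lipschitz in $y$ for the maximum norm. This representation is required only on contexts with $\max_i|x_i|\le n$. The *size* of the network is
$$Q=WL\log(n\Lambda).$$

The dependence on $x_i$ is unrestricted, so token-wise layers may be arbitrarily large. Residual streams are covered, because a token's state at layer $\ell$ is a function of $(x_i,y_{<\ell})$. A vector-valued head counts as several scalar heads. When dimensions, weights and activations are polynomially bounded and normalizations are regularized, the architectures of Section 1 have $\log\Lambda=\mathcal O(L\log n)$. Size $n^{o(1)}$ permits logits as large as $\exp(n^{o(1)})$. Some restriction of this kind is necessary, since an exact real sum can encode a whole discretized sample (Zaheer et al., 2017).

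For $q\in\mathbb R^d$, the multivariate form of the head of Eppert et al. (2026) is
$$h(\mathbf x,q)=\frac{\sum_j e^{\langle q,x_j\rangle}x_j}{\sum_j e^{\langle q,x_j\rangle}}.$$
The *mean expert* is $\bar x=h(\mathbf x,0)$. The *mid-range expert* has $a$-th coordinate $\frac12\langle e_a,h(\mathbf x,n^2e_a)+h(\mathbf x,-n^2e_a)\rangle$. Both are one-layer pooling networks of size $\mathcal O(\log n)$.

**Definition 2.3 (Gated self-attention).** Let $\tilde x_i=x_i-\bar x$. One self-attention layer with two heads computes
$$g_i=\tfrac12\big(h(\mathbf x,n^2\tilde x_i)+h(\mathbf x,-n^2\tilde x_i)\big).$$
Fix $c_0>0$ such that the uniform law on every $K\in\mathcal K$ has covariance at least $2c_0I_d$. Let $\widehat\Sigma$ be $\frac1n\sum_i\tilde x_i\tilde x_i^\top$ with all eigenvalues below $c_0$ raised to $c_0$. Set
$$
D=\widehat\Sigma^{-1}\frac1n\sum_i\tilde x_i\langle\tilde x_i,g_i-\bar x\rangle,
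\qquad
z=\min\Big\{1,\big(\max_i|\tilde x_i|-4\big)_+\Big\}.
$$
The output is
$$\widehat\mu_\theta=\bar x+\big(\theta_{\mathrm U}(1-z)+\theta_{\mathrm G}z\big)D .$$

The self-attention expert $\bar x+D$ fits a center, by least squares, to the mid-ranges along the $n$ directions supplied by the tokens.

### 2.2 Training protocol

Our lower bound holds for all weights, so it needs no assumption on training. For Definition 2.3, we draw $m=n$ tasks $(\mathbf X_b,\mu_b)$. We run gradient flow on $\frac1{2m}\sum_b|\widehat\mu_\theta(\mathbf X_b)-\mu_b|^2$ from $\theta=0$ for time $n\log^2n$, and call the result $\widehat\mu_{\mathrm{trained}}$.

## 3 Main results

**Theorem 3.1 (Main result; proof in Appendix D).** Fix $d\ge2$ and $\sigma_\mu>0$. There is a prior $\pi$ on $\mathcal K$, independent of $n$, with the following property. For all sufficiently large $n$, every pooling network $\widehat\mu$ of any size $Q$ satisfies
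$$
R_n^\pi(\widehat\mu)\ \ge\ c\,Q^{-28}\,\min\{n^{-1},\,n^{-4/(d+1)}\}.
$$
Conversely, for every $K\in\mathcal K$ and every $\mu$, the mean expert has risk $\mathcal O(n^{-1})$ and the mid-range expert has risk $\mathcal O(n^{-4/(d+1)})$.

Thus the two experts that suffice on the line already attain the best exponent available to any network of size $n^{o(1)}$. This limitation comes from the unknown shape.

**Proposition 3.2 (Known shape; proof in Appendix E).** For each $K\in\mathcal K$, there is a pooling network with $W=\mathcal O(1)$, $L=\mathcal O(\log n)$ and $\Lambda=n^{\mathcal O(1)}$ such that $R_n(\widehat\mu;K,\mu)\lesssim n^{-2}\log^4n$ for all $\mu$.

Self-attention recovers a polynomial part of the loss without knowing the shape.

**Theorem 3.3 (Self-attention; proof in Appendix F).** Train as in Section 2.2, with any prior on $\mathcal K$ and any $\sigma_\mu$. With probability $1-o(1)$ over the training tasks, for all $K\in\mathcal K$ and all $\mu$,
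$$
R_n(\widehat\mu_{\mathrm{trained}};\mathrm G,\mu)=\frac{d+o(1)}n,
\qquad
R_n(\widehat\mu_{\mathrm{trained}};K,\mu)\lesssim n^{-\frac{d+3}{d+1}}\log^4n .
$$

Matching this rate requires pooling networks of size $n^{\Omega(1)}$, at any depth. Table 1 collects the rates. They coincide on the line, so the barrier cannot be seen there.

**Table 1.** Risk on uniform contexts, up to factors $n^{o(1)}$. The first row is the classical mid-range rate.

| Dimension | Best pooling network of size $n^{o(1)}$, unknown shape | Self-attention, unknown shape | Pooling, known shape |
|---|---|---|---|
| $d=1$ | $n^{-2}$ (mid-range) | $n^{-2}$ | $n^{-2}$ |
| $d=2$ | $n^{-4/3}$ (mid-range) | $n^{-5/3}$ | $n^{-2}$ |
| $d=3$ | $n^{-1}$ (mean) | $n^{-3/2}$ | $n^{-2}$ |
| $d\ge4$ | $n^{-1}$ (mean) | $n^{-(d+3)/(d+1)}$ | $n^{-2}$ |

### 3.1 Influence of an observation

Lower bounds for bottlenecks usually divide the input between two parties. A random division gives nothing here, because either half of the sample already determines a fast estimator. We use instead the algebraic structure of pooling.

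**Definition 3.4 (Protocol).** A *summary* is a measurable map $\varphi$ from a sample space $\mathcal X$ to a finite commutative monoid $(M,\oplus)$. It extends to finite multisets by $\varphi(A)=\bigoplus_{x\in A}\varphi(x)$. A *protocol* has any number of rounds. In round $\ell$, it outputs $S_\ell=\varphi_{\ell,S_{<\ell}}(A)\in M_\ell$, where the summary may depend on the earlier outputs. It has *cost* $B\in\mathbb N$ if $\prod_\ell|M_\ell|\le2^B$. Its transcript is $S(A)=(S_\ell)_\ell$.

A pooling network is approximated by a protocol of cost $\mathcal O(Q^2)$ (Lemma D.1). Let $P$ be a distribution on $\mathcal X$, and let $\Pi$ be a Poisson process with intensity $NP$. The *influence* of a point $x$ is
$$I_P(x)=\mathrm{TV}\big(S(\Pi+\delta_x),\,S(\Pi)\big).$$

**Theorem 3.5 (Influence containers; proof in Appendix B).** Let $N\ge2$. For every protocol of cost $B\ge\log_2N$, there is a family $\mathcal C$ of at most $2^{3B^3}$ measurable sets with the following property. For every distribution $P$, there are a probability vector $(p_s)$ and sets $O_{s,k}\in\mathcal C$, for $1\le k\le\lceil\log_2N\rceil$, such that
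$$
P(O_{s,k})\le\frac{3B^24^k}{N},
\qquad
I_P(x)\le96B^2\Big(\frac1N+\sum_sp_s\sum_k2^{-k}\mathbf 1_{O_{s,k}}(x)\Big)\quad\text{for all }x\in\mathcal X .
$$

The family $\mathcal C$ does not depend on $P$, and the bound also holds outside the support of $P$. The first fact limits adaptation. The second lets us treat moving supports, where extreme observations matter.

**Proof sketch.** For one summary, an entropy bound shows that most points have small influence. Influence obeys a triangle inequality along relations in the monoid. Any $B+1$ elements satisfy a relation, so a few elements of small influence certify all the others. To handle adaptive rounds, we split the sample into $3B$ independent pieces. This converts a total variation bound for one piece into a multiplicative bound on the probability of each transcript.

### 3.2 Unpredictable boundaries

Shifting the center moves mass across $\partial K$. A fast estimator must therefore give large influence to a thin set that covers much of the boundary. For a suitable random body, no short list contains such a set. Write $r_K$ for the radial function of $K$.

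**Lemma 3.6 (Unpredictable boundary; proof in Appendix C).** There is a prior $\pi$ on $\mathcal K$ with the following property. For all large $n$ and every finite family $\mathcal W$ of measurable functions $\mathbb R^d\to[0,1]$,
$$
\mathbb E_{K\sim\pi}\max_{w\in\mathcal W}
\frac{\int_{\mathbb S}w(r_K(u)u)\,du}{\big(\int_Kw+1/n\big)^{(d-1)/(d+1)}}
\ \lesssim\ \log|\mathcal W|+\log^3n .
$$

A single cap of volume $v$ covers boundary area of order $v^{(d-1)/(d+1)}$. The lemma says that a set from the list does little better than a few caps.

**Proof sketch of Theorem 3.1.** Ignore powers of $B$. Points of influence $\eta$ lie in a container of volume $v=1/(n\eta^2)$, where $n^{-1/2}\le\eta\le1$. By Lemma 3.6, their contribution to the derivative of the transcript law in $\mu$ is at most $n\eta\,v^{(d-1)/(d+1)}$. This expression is largest at an endpoint. At $\eta=n^{-1/2}$ it equals $\sqrt n$, which corresponds to the sample mean. At $\eta=1$ it equals $n^{2/(d+1)}$, which corresponds to the mid-range.

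## 4 Related work

**In-context learning of statistical procedures.** The closest work is Eppert et al. (2026), from which we take the hidden-family problem, the paired tilted experts and the use of a gate. Le et al. (2026) show that gradient descent also trains one head to locate a noiseless threshold at a nonregular rate. Bai et al. (2023) and Ma et al. (2025) prove adaptivity for empirical risk minimizers. These are positive results. Theorem 3.1 identifies an adaptation that no small pooling network can learn.

**Limits of set architectures.** Wagstaff et al. (2019) and Syed et al. (2026) bound the latent dimension needed for universality. Zweig and Bruna (2022) separate Deep Sets from pairwise architectures in approximation power. Sanford et al. (2024) separate attention from sub-quadratic variants on algorithmic tasks. Those results concern the computation of specified functions. Ours concerns statistical risk, where the network may use any estimator. Memory lower bounds on i.i.d. data are known for counting and testing over large alphabets (Woodruff, 2009; Diakonikolas et al., 2019). We know of no earlier polynomial gap between pooling and self-attention in the rate of mean estimation that holds at every depth.

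**Mergeable summaries.** Our protocols are adaptive sequences of mergeable summaries (Feldman et al., 2010; Agarwal et al., 2013). The proof of Theorem 3.5 borrows three ideas. Entropy controls sensitivity in Impagliazzo et al. (2014) and Benjamini et al. (2015). Hosseini et al. (2019) combine many independent pieces with the lemma of Chang (2002) to compress streaming algorithms over groups. The pigeonhole-and-halving argument of Lemma B.3 follows the inference-dimension method of Kane et al. (2019).

**Adaptive estimation and convex bodies.** Adaptive estimation of a symmetric location on the line is treated by Stone (1975), Compton and Valiant (2025), and Wang and Gao (2026). The exponent $(d+3)/(d+1)$ is familiar from volume estimation (Baldin and Reiß, 2016). Our self-attention expert resembles the Steiner point of the convex hull. Its analysis follows the Efron–Stein method for random polytopes (Reitzner, 2003; Böröczky et al., 2009).

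## 5 Discussion

Theorem 3.1 is sharp in the exponent of $n$ for networks of size $n^{o(1)}$. We have not optimized the power of $Q$, and the exact trade-off at polynomial size remains open. The proof uses commutativity, so it does not cover order-dependent recurrent models. On the positive side, only the gate is trained, which is a convex problem, and the attention scale is fixed. We do not prove that the rate in Theorem 3.3 is optimal. Since Theorem 3.5 makes no assumption on the distribution, it may apply to other problems in which the informative observations occupy a region with a long description.

## 6 Conclusion

A few attention heads adapt between Gaussian and uniform data on the line because an interval has only two endpoints to find. In higher dimensions, small pooling networks of any depth cannot improve polynomially on the mean and the mid-range when the shape is unknown. Self-attention can, because each observation queries its own part of the boundary.

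## A Outline

**Proof map.** Appendix B proves the container theorem, and Appendix C constructs the prior. Appendix D reduces networks to protocols and assembles Theorem 3.1. Appendices E and F prove the upper bounds for a known shape and for self-attention.

We use two standard identities for a Poisson process $\Pi$ with intensity $NP$ (Last and Penrose, 2017). For bounded measurable $w$ and $G$,
$$
\mathbb E\,e^{\sum_{x\in\Pi}w(x)}=e^{N\int(e^w-1)\,dP},
\qquad
\mathbb E\Big[G(\Pi)\sum_{x\in\Pi}w(x)\Big]=N\int w(x)\,\mathbb E\,G(\Pi+\delta_x)\,dP(x). \tag{1}
$$

## B Influence containers

Let $M$ be a commutative monoid with $|M|\le2^B$. For a measure $\nu$ on $M$, let $\nu\oplus g$ be its image under $t\mapsto t\oplus g$. Between two measures, $\oplus$ denotes convolution. We write $jg$ for the sum of $j$ copies of $g$. For a probability measure $\nu$, define the *sensitivity*
$$\Delta_\nu(g)=\mathrm{TV}(\nu\oplus g,\nu).$$
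Taking images cannot increase total variation, so $\mathrm{TV}(\nu\oplus g\oplus g',\nu\oplus g)\le\Delta_\nu(g')$. The triangle inequality then gives
$$
|\Delta_\nu(g\oplus g')-\Delta_\nu(g)|\le\Delta_\nu(g'). \tag{2}
$$

### B.1 Average sensitivity

**Lemma B.1 (Entropy bound).** Let $\varphi:\mathcal X\to M$ be a summary, let $\Pi$ have intensity $NP$, and let $\nu$ be the law of $\varphi(\Pi)$. Then $\int\Delta_\nu(\varphi(x))^2\,dP(x)\le B/N$.

*Proof.* Write $\nu_x=\nu\oplus\varphi(x)$ and $\Delta(x)=\Delta_\nu(\varphi(x))$. For $t\in M$, set
$$
w_t(x)=\Delta(x)\operatorname{sign}\big(\nu_x(t)-\nu(t)\big),\qquad Z_t=\sum_{x\in\Pi}w_t(x).
$$
If $\nu(t)>0$, Jensen's inequality gives
$$\mathbb E[Z_t\mid\varphi(\Pi)=t]\le\log\mathbb Ee^{Z_t}+\log(1/\nu(t)).$$
Multiply by $\nu(t)$, apply both identities in (1), and use $e^w-1\le w+w^2$ for $|w|\le1$. This yields
$$
N\int\Big[w_t(x)\big(\nu_x(t)-\nu(t)\big)-\nu(t)w_t(x)^2\Big]dP(x)\le\nu(t)\log\frac1{\nu(t)} .
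$$
If $\nu(t)=0$, both sides vanish by (1). After summing over $t$, the integrand is at least $2\Delta^2-\Delta^2$. The right side sums to the entropy of $\nu$, which is at most $B$. ∎

### B.2 From total variation to pointwise bounds

**Lemma B.2 (Amplification).** Let $\bar\nu$ be the $3B$-fold convolution of a probability measure $\nu$ on $M$. For all $g,t\in M$,
$$
(\bar\nu\oplus g)(t)\ge\big(1-12B\Delta_\nu(g)\big)\bar\nu(t)-4^{-B}.
$$

*Proof.* Write $\Delta=\Delta_\nu(g)$. The claim is immediate unless $0<\Delta\le1/2$. In that case, put $T=\lfloor1/(2\Delta)\rfloor\ge1/(4\Delta)$.

*A part of $\nu$ that survives $T$ shifts.* Let $\alpha=\min\{1,\nu/(\nu\oplus g)\}$, with $\alpha=1$ where the denominator vanishes. Define $\nu_0=\nu$ and $\nu_j=\alpha\cdot(\nu_{j-1}\oplus g)$. By induction, $\nu_j\le\alpha\cdot(\nu\oplus g)\le\nu$. Each step loses mass at most $\sum_t(1-\alpha(t))(\nu\oplus g)(t)=\Delta$. Set
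$$\kappa(t)=\nu(t)\prod_{j=1}^T\alpha(t\oplus jg).$$
Then $\kappa$ has the same mass as $\nu_T$, which is at least $1/2$. Moreover, $\kappa\oplus jg\le\nu_j\le\nu$ for $0\le j\le T$.

*A pointwise stable part.* Let $\eta=3B/T\le12B\Delta$. Let $(\omega_j)_{j=0}^T$ be the probability vector proportional to $e^{\eta j}$, so that $\omega_0\le e^{-3B}$. The measure $\nu'=\sum_j\omega_j(\kappa\oplus jg)$ satisfies $\nu'\le\nu$ and has mass at least $1/2$. Since $\omega_{j-1}=e^{-\eta}\omega_j$,
$$
\nu'\oplus g\ge e^{-\eta}(\nu'-\omega_0\kappa).
$$

*Convolution.* Put $\nu''=\nu-\nu'$. Expanding according to the first factor equal to $\nu'$ gives
$$
\bar\nu=\nu'\oplus\zeta+(\nu'')^{\oplus3B},
\qquad
\zeta=\sum_{i=0}^{3B-1}(\nu'')^{\oplus i}\oplus\nu^{\oplus(3B-1-i)}.
$$
The measure $\zeta$ has mass at most $2$, and $(\nu'')^{\oplus3B}$ has mass at most $8^{-B}$. Hence
$$
(\bar\nu\oplus g)(t)\ge e^{-\eta}(\nu'\oplus\zeta)(t)-2e^{-3B}\ge(1-\eta)\bar\nu(t)-8^{-B}-2e^{-3B}.
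$$
Finally, $8^{-B}+2e^{-3B}\le4^{-B}$. ∎

### B.3 Compression

For a tuple $\mathbf g=(g_1,\dots,g_{2B-1})$ in $M$, define
$$
\operatorname{span}(\mathbf g)=\Big\{g\in M:\ g\oplus\bigoplus_{i\in J}g_i=\bigoplus_{i\in J'}g_i\ \text{ for some index sets }J,J'\Big\}.
$$
This set depends only on the tuple and the monoid.

**Lemma B.3 (Few spans suffice).** For every probability measure $\nu$ on $M$ and every $\eta>0$, there is a union $U$ of $B+1$ spans such that
$$\{\Delta_\nu\le\eta\}\subseteq U\subseteq\{\Delta_\nu\le4B\eta\}.$$

*Proof.* Let $G=\{\Delta_\nu\le\eta\}$, which contains the identity. By (2), the span of any tuple from $G$ lies in $\{\Delta_\nu\le4B\eta\}$.

Let $G'\subseteq G$ be nonempty, and draw $g_1,\dots,g_{2B}$ independently and uniformly from $G'$. Any $B+1$ indices have two distinct subsets with the same sum, because $2^{B+1}>|M|$. An index $i$ in their symmetric difference has $g_i$ in the span of the other $2B-1$ elements. So at most $B$ indices fail to have this property.

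By exchangeability, $g_{2B}\in\operatorname{span}(g_1,\dots,g_{2B-1})$ with probability at least $1/2$. Some tuple from $G'$ therefore spans at least half of $G'$. Start from $G'=G$, remove the spanned elements, and repeat. Nothing remains after $B+1$ steps. ∎

### B.4 Proof of Theorem 3.5

Let $M=\prod_\ell M_\ell$. For $s\in M$, define the summary $\Psi_s=(\varphi_{\ell,s_{<\ell}})_\ell:\mathcal X\to M$. Induction on the rounds shows that
$$S(A)=s\iff\Psi_s(A)=s. \tag{3}$$
Let $\mathcal C$ consist of the sets $\{x:\Psi_s(x)\notin U\}$, where $s\in M$ and $U$ is a union of $B+1$ spans. Then
$$\log_2|\mathcal C|\le B+B(B+1)(2B-1)\le3B^3.$$

Now fix $P$. Let $\nu_s$ be the law of $\Psi_s$ on a Poisson process with intensity $NP/(3B)$, and put $\Delta_s(x)=\Delta_{\nu_s}(\Psi_s(x))$. The process $\Pi$ is a superposition of $3B$ independent such processes. By (3),
$$
p_s:=\mathbb P(S(\Pi)=s)=\bar\nu_s(s),
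\qquad
\mathbb P(S(\Pi+\delta_x)=s)=(\bar\nu_s\oplus\Psi_s(x))(s).
$$
Total variation equals the sum of the positive parts of the differences of these probabilities. Lemma B.2 therefore gives
$$
I_P(x)\le12B\sum_sp_s\Delta_s(x)+2^{-B}. \tag{4}
$$

Apply Lemma B.3 to $\nu_s$ with $\eta=2^{-k}$, and let $O_{s,k}\in\mathcal C$ be the corresponding set. On $O_{s,k}$ we have $\Delta_s>2^{-k}$. Lemma B.1 and Markov's inequality give $P(O_{s,k})\le3B^24^k/N$.

Off $O_{s,k}$ we have $\Delta_s\le4B2^{-k}$. If $x$ lies in none of these sets, then $\Delta_s(x)\le4B/N$. Otherwise, let $k$ be the least index with $x\in O_{s,k}$. Then $\Delta_s(x)\le8B2^{-k}$, trivially if $k=1$ and because $x\notin O_{s,k-1}$ if $k>1$. Substituting these bounds into (4), and using $2^{-B}\le1/N$, completes the proof. ∎

## C The random body

### C.1 Construction

For $j\ge2$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathbb S$ for the distance $\min\{|u-u'|,|u+u'|\}$. For $p\in\mathcal N_j$, let $A_{j,p}$ be the pair of antipodal caps of radius $2^{-j}$ around $\pm p$. For each $j$, these sets cover $\mathbb S$ and have a common area $a_j\lesssim2^{-j(d-1)}$.

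Fix a smooth radial function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
$$\psi_{j,p}(u)=\psi(2^j(u-p))+\psi(2^j(u+p)).$$
This function is even and equals $1$ on $A_{j,p}$. By a packing bound, each $\mathcal N_j$ splits into $\mathcal O(1)$ classes within which the $\psi_{j,p}$ have disjoint supports.

Let the $U_{j,p}$ be independent standard exponential variables. Let $K$ be the star body with radial function
$$
r_K(u)=1+\sum_{j\ge2}\alpha_j\sum_{p\in\mathcal N_j}U_{j,p}\,\psi_{j,p}(u),
\qquad
\alpha_j=c_1\,4^{-j}j^{-3}.
$$
We have $|\mathcal N_j|\lesssim2^{j(d-1)}$. For large $C_1$, the event $\mathcal E=\{U_{j,p}\le C_1j\text{ for all }j,p\}$ therefore has probability at least $1/2$. By the Borel–Cantelli lemma, the series converges almost surely.

Since $\|\psi_{j,p}\|_{C^2}\lesssim4^j$, on $\mathcal E$ we have $\|r_K-1\|_{C^2}\lesssim c_1\sum_jj^{-2}$. For small $c_1$, the principal curvatures are then close to $1$, so $K\in\mathcal K$. Let $\pi$ be the law of $K$ conditional on $\mathcal E$.

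### C.2 Proof of Lemma 3.6

Let $U$ be standard exponential and let $f:[0,\infty)\to[0,1]$ be measurable. Since $e^f\le1+2f$,
$$
\mathbb E\,e^{f(U)-2\int_0^Uf}\le\int_0^\infty(1+2f(t))\,e^{-\int_0^t(1+2f)}\,dt=1. \tag{5}
$$

We first work without conditioning on $\mathcal E$. Fix $w$, a scale $j$ and one class of $\mathcal N_j$. Condition on all variables outside this class, including those at all other scales. For $p$ in the class and $u\in A_{j,p}$, we have $r_K(u)=r_0(u)+\alpha_jU_{j,p}$, where $r_0\ge1$ is now fixed. Define
$$
f_p(t)=\frac1{a_j}\int_{A_{j,p}}w\big((r_0(u)+\alpha_jt)u\big)\,du\in[0,1].
$$
As $t$ runs from $0$ to $U_{j,p}$, these patches sweep out disjoint subsets of $K$. The polar Jacobian there is at least $1$. Therefore
$$
\sum_p\int_0^{U_{j,p}}f_p\le\frac1{a_j\alpha_j}\int_Kw .
$$
By (5), independence and Markov's inequality, with probability at least $1-e^{-y}$,
$$
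\sum_p\int_{A_{j,p}}w(r_K(u)u)\,du=a_j\sum_pf_p(U_{j,p})\le\frac2{\alpha_j}\int_Kw+ya_j .
$$

Take $y=\log|\mathcal W|+2\log n$, and apply a union bound over $w$, the classes, and $2\le j\le\log_2n$. With probability at least $1-1/n$, simultaneously for all these $w$ and $j$,
$$
\int_{\mathbb S}w(r_K(u)u)\,du\lesssim4^j\log^3n\int_Kw+y\,2^{-j(d-1)} .
$$
On $\mathcal E$, the volume of $K$ is bounded. For each $w$ we can thus choose $j$ in this range with $2^{-j}$ of order $(\int_Kw+1/n)^{1/(d+1)}$. The ratio in the lemma is then $\mathcal O(\log^3n+y)$.

The ratio is always $\mathcal O(n)$, so the exceptional event contributes $\mathcal O(1)$ to the expectation. Conditioning on $\mathcal E$ costs at most a factor of $2$. ∎

## D Proof of Theorem 3.1

### D.1 From networks to protocols

We attach a uniform tag to each observation. Let $\mathcal X=\mathbb R^d\times[0,1]$ and $P_{K,\mu}=\mathrm{Unif}(K+\mu)\otimes\mathrm{Unif}[0,1]$.

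**Lemma D.1 (Simulation).** For every pooling network $\widehat\mu$ of size $Q$, there are a protocol on $\mathcal X$ of cost $\mathcal O(Q^2)$ and a function $\widetilde\mu$ of its transcript with the following property. Let $K\in\mathcal K$ and $|\mu|\le n-2$. A Poisson process with intensity $2nP_{K,\mu}$ can be coupled with $n$ i.i.d. uniform points $\mathbf X$ on $K+\mu$ so that
$$|\widetilde\mu-\widehat\mu(\mathbf X)|\le(nQ)^{-20}$$
with probability $1-\mathcal O(1/n)$.

*Proof.* *Selecting $n$ points.* With probability $1-\mathcal O(1/n)$, the process has at least $n$ points, and their tags differ in the first $3\lceil\log_2n\rceil$ bits. A count capped at $n+1$ is a summary. Binary search with such counts finds a threshold with exactly $n$ tags below it, at cost $\mathcal O(\log^2n)$. The selected points are i.i.d. uniform. In later rounds, all other points are mapped to the identity.

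*One head.* Let the selected points have keys $k_i$ and values $v_i$. Fix $\gamma\in(0,1/2)$ and $T=\lceil\log(n/\gamma)\rceil$. Give point $i$ the level $j_i=\lfloor k_i/T\rfloor$ and the weight $b_i=e^{k_i-Tj_i}\in[1,e^T)$. Round $b_i$ and $b_iv_i$ to multiples of $\gamma$.

The summary records the highest level $j$ present. It also records the sums of both rounded quantities over level $j$ and over level $j-1$. Each sum is stored as an integer, modulo a number large enough to identify any sum of $n$ terms. To merge two records, keep the larger top level and add the sums that belong to the two retained levels. With an identity adjoined, this is a commutative monoid of log-cardinality $\mathcal O(\log(n\Lambda/\gamma))$.

The discarded levels have total softmax weight at most $ne^{-T}\le\gamma$. Since $b_i\ge1$, rounding changes the numerator and the denominator by at most $\gamma$ times the denominator. The record thus determines the head up to error $\mathcal O(\Lambda\gamma)$.

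*All layers.* Simulate the layers in order, using the approximate earlier outputs. An error $\delta$ in those outputs moves each key and value by at most $\Lambda\delta$. It therefore moves a head by at most $3\Lambda^2\delta$. The final error is at most $(C\Lambda)^{2L+2}\gamma$. It suffices to take $\log(1/\gamma)=\mathcal O(L\log(n\Lambda)+\log Q)$. The total cost is then $\mathcal O(WL\log(n\Lambda/\gamma)+\log^2n)=\mathcal O(Q^2)$. ∎

### D.2 Shifting the center

Fix a protocol of cost $B\ge\log^2n$. Let $\mathcal P_{K,\mu}$ be the law of its transcript under intensity $2nP_{K,\mu}$.

**Lemma D.2 (Slow variation of the transcript).** For all large $n$, all $\mu\in\mathbb R^d$ and all $\varepsilon\in(0,1]$,
$$
\mathbb E_{K\sim\pi}\,\mathrm{TV}\big(\mathcal P_{K,\mu},\mathcal P_{K,\mu+\varepsilon e_1}\big)\lesssim\varepsilon B^7\varrho_n^{-1/2}+1/n .
$$

*Proof.* Write $\mu_t=\mu+te_1$ and $\delta=\varepsilon/n^3$. Let $\bar I_t$ be the influence under $P_{K,\mu_t}$, with $N=2n$, averaged over the tag.

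*One small step.* The processes at $\mu_t$ and $\mu_{t+\delta}$ each consist of a common Poisson process $\Gamma$ and an independent Poisson process of mass $\mathcal O(n\delta)$. The two extra processes live over the symmetric difference $E_t$ of $K+\mu_t$ and $K+\mu_{t+\delta}$. Each has two or more points with probability $\mathcal O(n^2\delta^2)$. The tag-averaged influence under $\Gamma$ differs from $\bar I_t$ by $\mathcal O(n\delta)$. Comparing both transcripts with $S(\Gamma)$ gives
$$
\mathrm{TV}\big(\mathcal P_{K,\mu_t},\mathcal P_{K,\mu_{t+\delta}}\big)\lesssim n\int_{E_t}\bar I_t+n^2\delta^2 .
$$
Every point of $E_t$ equals $\mu_{t'}+x$ for some $x\in\partial K$ and $t'\in[t,t+\delta]$. The map $(x,t')\mapsto\mu_{t'}+x$ has Jacobian at most $1$. In radial coordinates, surface measure on $\partial K$ is at most $C\,du$. Summing over the $n^3$ steps gives
$$
\mathrm{TV}\big(\mathcal P_{K,\mu},\mathcal P_{K,\mu_\varepsilon}\big)\lesssim n\int_0^\varepsilon\!\!\int_{\mathbb S}\bar I_{\underline t}\big(\mu_t+r_K(u)u\big)\,du\,dt+\frac1n, \tag{6}
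$$
where $\underline t=\delta\lfloor t/\delta\rfloor$.

*Applying the containers.* Let $\mathcal C$ be the family from Theorem 3.5. For each $t$, let $\mathcal W_t$ consist of the functions
$$x\mapsto\int_0^1\mathbf 1_O(\mu_t+x,\tau)\,d\tau,\qquad O\in\mathcal C .$$
This family does not depend on $K$. Let $Z_t(K)$ be the maximum in Lemma 3.6 for $\mathcal W_t$. Then $\mathbb E_\pi Z_t\lesssim B^3$.

Apply Theorem 3.5 to $P_{K,\mu_{\underline t}}$, which is within $\mathcal O(\delta)$ of $P_{K,\mu_t}$ in total variation. The function $w\in\mathcal W_t$ attached to $O_{s,k}$ satisfies
$$\int_Kw+\frac1n\lesssim v_k:=\min\{1,B^24^k/n\}.$$
With $\beta=(d-1)/(d+1)$, the inner integral in (6) is therefore at most
$$
CB^2\Big(\frac1n+Z_t(K)\sum_k2^{-k}v_k^\beta\Big).
$$
Since $1/n\le v_k\le1$, we have $v_k^\beta\le v_k^{1/2}\,n^{(1/2-\beta)_+}$. Hence
$$
n\sum_k2^{-k}v_k^\beta\lesssim B\log n\cdot\max\{n^{1/2},n^{1-\beta}\}=B\log n\cdot\varrho_n^{-1/2}.
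$$
Substitute into (6), take the expectation over $K$, and use $\log n\le B$. ∎

### D.3 Theorem assembly

*Lower bound.* Take the protocol of Lemma D.1, with $B=\lceil CQ^2\rceil\ge\log^2n$. Set $\varepsilon=cB^{-7}\varrho_n^{1/2}$. For small $c$ and large $n$, the expectation in Lemma D.2 is at most $1/4$.

For each $K$ and $\mu$, the open balls of radius $\varepsilon/2$ around $\mu$ and $\mu+\varepsilon e_1$ are disjoint. Hence
$$
\mathcal P_{K,\mu}\big(|\widetilde\mu-\mu|<\tfrac\varepsilon2\big)+\mathcal P_{K,\mu+\varepsilon e_1}\big(|\widetilde\mu-\mu-\varepsilon e_1|<\tfrac\varepsilon2\big)\le1+\mathrm{TV}\big(\mathcal P_{K,\mu},\mathcal P_{K,\mu+\varepsilon e_1}\big).
$$
Average over $K\sim\pi$ and $\mu\sim\mathcal N(0,\sigma_\mu^2I_d)$. Shifting this Gaussian by $\varepsilon e_1$ changes it by $o(1)$ in total variation. So $|\widetilde\mu-\mu|\ge\varepsilon/2$ with probability at least $3/8-o(1)$.

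For large $n$, we have $(nQ)^{-20}\le\varepsilon/6$ for every $Q$, and $|\mu|\le n-2$ with probability $1-o(1)$. Lemma D.1 then gives $|\widehat\mu-\mu|\ge\varepsilon/3$ with probability at least $1/3$. Therefore
$$R_n^\pi(\widehat\mu)\ge\varepsilon^2/27\gtrsim Q^{-28}\varrho_n.$$

*Upper bounds.* The sample mean has risk at most $4/n$. For the mid-range, the entropy of the softmax weights is at most $\log n$. This gives, for all $q$ and all $\lambda>0$,
$$
0\le\max_j\langle q,x_j\rangle-\langle q,h(\mathbf x,\lambda q)\rangle\le\frac{\log n}\lambda . \tag{7}
$$
Let $H_K$ be the support function of $K$. By the inner tangent ball, a cap of depth $t\le1/2$ has volume at least $ct^{(d+1)/2}$. Since $K$ has diameter at most $4$, after decreasing $c$ we have, for every unit $u$ and all $t>0$,
$$
\mathbb P\Big(H_K(u)-\max_j\langle u,\xi_j\rangle>t\Big)\le e^{-cnt^{(d+1)/2}} . \tag{8}
$$
The second moment of this gap is $\mathcal O(n^{-4/(d+1)})$. Apply this with $u=\pm e_a$, and use $H_K(e_a)=H_K(-e_a)$ and (7). ∎

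## E Known shape

*Proof of Proposition 3.2.* Let $\|\cdot\|_K$ be the norm with unit ball $K$, and put $\Phi(t)=\max_i\|X_i-t\|_K$. This function is convex and $2$-Lipschitz, and $\Phi(\mu)\le1$. Let $\rho_n=n^{-1}\log^2n$.

For $|v|=\rho_n$, we have $|K\setminus(K+v)|\gtrsim\rho_n$. For a small constant $c$, the set $K\setminus(v+(1+2c\rho_n)K)$ still has volume of order $\rho_n$. It therefore contains some $\xi_i$ except with probability $\mathcal O(n^{-10})$. A net with $\mathcal O(1)$ points gives $\Phi(\mu+v)\ge1+c\rho_n$ for all $|v|=\rho_n$, with the same order of failure probability. By convexity,
$$
\Phi(t)\ge1+c|t-\mu|\qquad\text{whenever }|t-\mu|\ge\rho_n .
$$

The first layer computes $\bar X$, which is within distance $2$ of $\mu$. Suppose the current estimate $t$ is within $\rho\ge2\rho_n$ of $\mu$. Take a $(c\rho/8)$-net of the ball of radius $\rho$ around $t$, given by $\mathcal O(1)$ fixed offsets. At each net point $t'$, one head with value $\|x-t'\|_K$ and key $n^2\|x-t'\|_K$ computes $\Phi(t')$ within $n^{-2}\log n$.

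Some net point has $\Phi\le1+c\rho/4$. Every net point at distance at least $\rho/2$ from $\mu$ has $\Phi\ge1+c\rho/2$. Average the net points with weights proportional to $e^{-n^2\Phi}$, using the computed values. The distant points receive exponentially small weight, so the average is within $2\rho/3$ of $\mu$.

After $\mathcal O(\log n)$ layers, the error is at most $2\rho_n$. It is $\mathcal O(1)$ on the exceptional event. Each estimate is $\bar X$ plus one $n^{\mathcal O(1)}$-Lipschitz offset per earlier layer, so $\Lambda=n^{\mathcal O(1)}$. ∎

## F Self-attention

### F.1 Accuracy of the expert

**Lemma F.1 (Self-attention expert).** Uniformly over $K\in\mathcal K$ and $\mu$,
$$\mathbb E|\bar X+D-\mu|^2\lesssim\epsilon_n:=n^{-(d+3)/(d+1)}\log^3n .$$

*Proof.* Put $Y_i=\xi_i-\bar\xi$, and define
$$
H(y)=\max_j\langle y,\xi_j\rangle,\qquad
f(y)=\tfrac12\big(H(y)-H(-y)\big),\qquad
T=\frac1n\sum_iY_if(Y_i).
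$$
The error is always bounded. The eigenvalue floor in $\widehat\Sigma$ is inactive except with probability $\mathcal O(e^{-cn})$. When it is inactive, (7) gives
$$
\bar X+D-\mu=\widehat\Sigma^{-1}\frac1n\sum_iY_i\langle Y_i,g_i-\mu\rangle=\widehat\Sigma^{-1}T+\mathcal O(n^{-2}\log n).
$$
Negating every $\xi_i$ negates $T$, so $\mathbb ET=0$. Let primes denote the quantities obtained by replacing $\xi_1$ with an independent copy. The Efron–Stein inequality gives $\mathbb E|T|^2\le\frac n2\mathbb E|T-T'|^2$.

*A good event.* Let $\rho=(C\log n/n)^{1/(d+1)}$ with $C$ large. By (8), Chernoff's bound and nets of polynomial size, the following hold with probability $1-\mathcal O(n^{-10})$:

1. Every cap of $K$ of depth $\rho^2$ contains one of $\xi_2,\dots,\xi_n$.
2. Every tube of radius $\rho$ around a line contains $\mathcal O(n\rho^{d-1})$ of these points.

Work on this event. Let $x(u)$ be the boundary point with outer unit normal $u$, so that $x(-u)=-x(u)$. By the outer tangent ball, the cap of depth $\rho^2$ in direction $u$ lies within $2\rho$ of $x(u)$.

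Property 1 gives $|f(y)|\le\rho^2|y|$. The gradient of the piecewise linear function $f$ is the average of the maximizers in directions $\pm y$, so $f$ is $2\rho$-Lipschitz. The same bounds hold for $f'$. Since $|Y_i|\le4$, and $|Y_i-Y_i'|\le4/n$ for $i\ge2$,
$$
T-T'=\frac1n\sum_{i\ge2}Y_i\,(f-f')(Y_i)+\mathcal O(\rho/n). \tag{9}
$$

*The effect of one point.* By property 1, $f(y)\ne f'(y)$ only if $\xi_1$ or $\xi_1'$ lies in the cap of depth $\rho^2$ in one of the directions $\pm y/|y|$. This requires one of these two points to be within $\rho^2$ of $\partial K$, which has probability $\mathcal O(\rho^2)$.

The inner tangent balls give $|u-u'|\le2|x(u)-x(u')|$. Hence the directions whose cap contains a given point form a set of diameter at most $8\rho$. The nonzero terms of the sum in (9) therefore come from points in $\mathcal O(1)$ tubes of radius $\rho$. By property 2, there are $\mathcal O(n\rho^{d-1})$ such terms, and each has norm $\mathcal O(\rho^2)$. Thus
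$$
\mathbb E|T-T'|^2\lesssim\rho^2\cdot\rho^{2(d+1)}+\frac{\rho^2}{n^2}\lesssim\frac{\rho^2\log^2n}{n^2}.
$$
It follows that $\mathbb E|T|^2\lesssim\rho^2n^{-1}\log^2n\lesssim\epsilon_n$. ∎

### F.2 Gating dynamics and proof of Theorem 3.3

On uniform contexts, $z=0$. On Gaussian contexts, $z=1$ as soon as two observations are at distance at least $10$. This fails with probability $\mathcal O(e^{-cn})$. With probability $1-o(1)$, the training loss therefore splits into two scalar quadratics.

Write $E_b=\bar X_b-\mu_b$. For $j\in\{\mathrm G,\mathrm U\}$, sum over the tasks with label $j$ to define
$$
a_j=\frac1m\sum_b|D_b|^2,\qquad b_j=\frac1m\sum_b\langle D_b,E_b\rangle .
$$
At time $t=n\log^2n$, the flow has reached $\theta_j=-(1-e^{-a_jt})b_j/a_j$, read as $0$ if $a_j=0$. Each bound below on training quantities holds with probability $1-o(1)$.

*Uniform contexts.* Lemma F.1 and Markov's inequality give $\frac1m\sum_b|D_b+E_b|^2\le\epsilon_n\log n=o(1/n)$. Chebyshev's inequality gives $\frac1m\sum_b|E_b|^2\gtrsim1/n$. Hence $a_{\mathrm U}\gtrsim1/n$, and $e^{-a_{\mathrm U}t}$ is smaller than any power of $n$. By Cauchy–Schwarz,
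$$
\Big(1+\frac{b_{\mathrm U}}{a_{\mathrm U}}\Big)^2=\frac1{a_{\mathrm U}^2}\Big(\frac1m\sum_b\langle D_b,D_b+E_b\rangle\Big)^2\le\frac{\epsilon_n\log n}{a_{\mathrm U}}.
$$
So $(1-\theta_{\mathrm U})^2\lesssim n\epsilon_n\log n$. On a fresh context from any $K\in\mathcal K$, the error is
$$\theta_{\mathrm U}(\bar X+D-\mu)+(1-\theta_{\mathrm U})(\bar X-\mu).$$
Its second moment is $\mathcal O(\epsilon_n\log n)$.

*Gaussian contexts.* Here $\bar X-\mu$ is independent of $(D,z)$, which depends only on the centered observations. Given the labels and the $D_b$, we thus have $b_{\mathrm G}\sim\mathcal N(0,a_{\mathrm G}/n^2)$. Consequently,
$$
\theta_{\mathrm G}^2\le\frac{\log n}{n^2}\,a_{\mathrm G}\min\{t,1/a_{\mathrm G}\}^2 .
$$
Let $A=\mathbb E_{\mathrm G}|D|^2$. Each $g_i$ is a convex combination of the observations, so
$$|D|\le c_0^{-1}\Big(\frac1n\sum_i|Y_i|^2\Big)\max_i|Y_i|.$$
Gaussian tail bounds give $\mathbb E_{\mathrm G}|D|^4\le A\log^2n+n^{-4}$. Since $\mathbb Ea_{\mathrm G}=A/2$, Chebyshev's inequality yields $A\lesssim a_{\mathrm G}+n^{-1}\log^3n$. Therefore
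$$
\theta_{\mathrm G}^2A\lesssim\frac{\log n}{n^2}\Big(1+\frac{t\log^3n}n\Big)=o(1/n).
$$
By independence, the test risk is $d/n+\theta_{\mathrm G}^2A+\mathcal O(e^{-cn})=(d+o(1))/n$. Both risk bounds hold for every $\mu$, because the estimator is translation equivariant. ∎
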